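# Worst-Case Iteration Count of the Finite Newton Method for Lagrangian Support Vector Machine Classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fung and Mangasarian proved that Newton's method with an Armijo stepsize minimizes the implicit Lagrangian of a support vector machine in finitely many iterations. We bound the number of iterations of the unchanged method, in exact arithmetic and for a fixed Armijo parameter. Let $m$ be the number of data points, $\kappa$ the ratio of the Lagrangian parameter to the least eigenvalue of the dual Hessian, and $\chi$ the ratio of the norm of the optimal residual to its smallest nonzero entry in modulus. From every starting point, and without strict complementarity, the method stops within $O(\kappa^2\min\{\ln(2\kappa\chi),\,m\ln(2\kappa)\})$ iterations. The bound $\kappa^2\ln(2\kappa\chi)$ is optimal up to a constant factor when $\kappa$ is large and $\chi$ exceeds a fixed power of $\kappa$. It is attained by linear classification problems of growing size with specially chosen starting points. For fixed $m$, under the usual conventions for the step function at zero, the count is at most a polynomial in $\ln\kappa$, of degree exponential in $m$.

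**Keywords** *classification, Lagrangian support vector machines, Newton method, finite termination, worst-case complexity*

## 1 Introduction

This paper gives a quantitative and sharp form of the finite termination theorem of Fung and Mangasarian [3, Theorem 4.2]. Their proof shows that the iterates eventually reach a neighborhood of the solution in which one Newton step is exact. It does not say how long this takes. For the same algorithm and under the same hypotheses, we prove two explicit bounds that are independent of the starting point. One is also independent of the dimensions, and the other of how close the solution is to being degenerate. We show that the first is optimal up to a constant factor, in the parameter range given in the abstract. We also show that for a fixed number of data points the dependence on conditioning is only polylogarithmic.

Finite termination of closely related methods was proved by Mangasarian [8] and by Keerthi and DeCoste [7], and recently for composite problems by Nghia, Vo and Vu [11]. Without a stepsize the iteration is the primal-dual active set method [5]. Roubal [12] gives an explicit neighborhood in which a step of this kind is exact. A linear rate governed by the square of a condition number is standard for damped Newton methods, see for example [6], and we claim no novelty for that ingredient. Counting the magnitudes present in a solution is an idea of Tardos [13], carried over to quadratic programs in [4, 2]. Those papers design other algorithms, and we do not claim that the Newton method is the fastest way to solve the problem. Slow examples built from a prescribed sequence of iterates appear, for nonconvex problems, in [1]. We know of no earlier matching lower bound, or polylogarithmic upper bound, for the method of [3].

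Section 2 recalls the classification problem. Section 3 puts the implicit Lagrangian in a normal form and derives the basic estimates. Section 4 states the algorithm and proves the upper bounds, and Section 5 constructs the worst-case examples.

Our notation follows [3]. A prime denotes transposition, $e$ is a vector of ones, and $\|\cdot\|$ is the 2-norm. We write $x_+$ for the componentwise positive part of $x$. The step function $x_*$ equals 1 on positive components, 0 on negative components, and any value in $[0,1]$ on zero components. For symmetric matrices, $X\preceq Y$ means that $Y-X$ is positive semidefinite.

## 2 Linear and Nonlinear Kernel Classification

Let the rows of $A\in R^{m\times n}$ be the data points, let the diagonal matrix $D$ hold their labels $\pm1$, and let $\nu>0$. The dual of the support vector machine with squared slacks [9, 3] is

$$\min_{0\le u\in R^m}\ \tfrac12u'Qu-e'u,\qquad Q=\frac I\nu+HH',\qquad H=D[A\ \ -e]. \tag{1}$$

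For a nonlinear classifier, a kernel matrix replaces $A$. Our upper bounds hold for every symmetric positive definite $Q$, so they cover both cases. We denote the solution of (1) by $\bar u$.

## 3 Normal Form of the Implicit Lagrangian

For $\alpha>\|Q\|$, the point $\bar u$ is the unique minimizer of the implicit Lagrangian [10, 9]

$$L(u)=\tfrac12u'Qu-e'u+\frac1{2\alpha}\left(\|((Q-\alpha I)u-e)_+\|^2-\|Qu-e\|^2\right).$$

Make the invertible substitution $r=(Q-\alpha I)u-e$, and define

$$G:=\alpha Q^{-1}-I,\qquad M:=G^{-1},\qquad c:=\alpha Q^{-1}e,\qquad \kappa:=\frac{\alpha}{\lambda_{\min}(Q)}=1+\|G\|.$$

For problem (1) we have $\kappa\le\alpha\nu$. The quadratic part of $\alpha L$ has Hessian $(\alpha I-Q)M(\alpha I-Q)$ and minimizer $Q^{-1}e$. Hence $\alpha L$ equals, up to an additive constant,

$$F(r):=\tfrac12(r+c)'M(r+c)+\tfrac12\|r_+\|^2. \tag{2}$$

Let $\bar r$ be the minimizer of $F$, and put $\Gamma(r):=F(r)-F(\bar r)$. Since $c\ne0$ we have $\bar r\neq0$, so we may define

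$$\chi:=\frac{\|\bar r\|}{\min\{|\bar r_j|:\bar r_j\ne0\}}.$$

At a point $r$, let $E=\operatorname{diag}(r_*)$. The generalized Hessian of $F$ is $M+E$, and

$$\frac{I}{\kappa-1}\preceq M\preceq M+E\preceq M+I\preceq\kappa M. \tag{3}$$

The quadratic $F_E(y):=\frac12(y+c)'M(y+c)+\frac12y'Ey$ has the same value and gradient at $r$ as $F$. Let $\varphi_E$ be its minimum value. Its minimizer $p$, the *Newton point*, is the unique solution of

$$p=-c-GEp. \tag{4}$$

The Newton direction is $d=p-r$. We also define

$$\Delta:=-\nabla F(r)'d=d'(M+E)d=2(F(r)-\varphi_E),\qquad \beta^2:=\sum_{j:\ r_j\bar r_j\le0}\bar r_j^2 .$$

Thus $\beta\geq 0$ measures the part of the solution whose signs are not yet matched by $r$.

**Proposition 3.1 Estimates at a Point** *For every $r$, with $\Gamma=\Gamma(r)$:*

*(i) $2\Gamma/\kappa\le\Delta\le2\kappa\Gamma$ and $\beta^2\le2\kappa\Gamma$.*

*(ii) $\Gamma(p)\le\kappa^2\beta^2/2$ and $\Delta\le2\Gamma+\kappa\beta^2$.*

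**Proof** (i) Let $g=\nabla F(r)$. The curvature of $F$ lies between $M$ and $M+I$, so

$$\tfrac12g'(M+I)^{-1}g\le\Gamma\le\tfrac12g'M^{-1}g.$$

Since $\Delta=g'(M+E)^{-1}g$, the first claim follows from (3). The second follows from

$$\beta^2\le\|r-\bar r\|^2\le\kappa(r-\bar r)'M(r-\bar r)\le2\kappa\Gamma.$$

(ii) Subtracting the optimality conditions for $p$ and $\bar r$ gives $(M+E)(p-\bar r)=b$, where $b:=\bar r_+-E\bar r$. Here $|b_j|\le|\bar r_j|$, and $b_j=0$ if $r_j\bar r_j>0$. By (3),

$$\Gamma(p)\le\tfrac12(p-\bar r)'(M+I)(p-\bar r)\le\tfrac\kappa2\,b'(M+E)^{-1}b\le\tfrac12\kappa^2\beta^2.$$

Moreover,

$$\varphi_E=F(\bar r)-\tfrac12\bar r'b-\tfrac12b'(M+E)^{-1}b\ge F(\bar r)-\tfrac12\kappa\beta^2,$$

which gives the bound on $\Delta$. □

## 4 Iteration Bounds for the Finite Newton Method

Newton directions and Armijo stepsizes are invariant under affine substitutions and under positive scaling of the objective. The following is therefore Algorithm 4.1 of [3], written in the variable $r$.

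**Algorithm 4.1 Newton Algorithm** *Fix $\delta\in(0,\frac12)$ and any $r^0$. For $i=0,1,\ldots$, compute $E_i,p^i,d^i,\Delta_i$ at $r^i$.*

*(i) Stop if $\nabla F(p^i)=0$.*

*(ii) Otherwise set $r^{i+1}=r^i+\lambda_id^i$, where $\lambda_i$ is the largest $\tau\in\{1,\frac12,\frac14,\ldots\}$ with*

$$F(r^i)-F(r^i+\tau d^i)\ge\delta\tau\Delta_i. \tag{5}$$

Let $N$ be the number of times step (ii) is executed, and let $C_0:=2/(1-2\delta)$. By Proposition 3.1(ii), $\beta_i>0$ for all $i<N$.

The idea behind our first bounds is that the method skips ranges of magnitude in which it has no sign to determine. If the error is much larger than $\beta$, a unit step is accepted and brings the error down to the level of $\beta$.

**Lemma 4.2 Progress of One Iteration** *For $i<N$,*

$$\lambda_i\ge\frac1{2\kappa},\qquad \Gamma_{i+1}\le\Big(1-\frac{\delta}{\kappa^2}\Big)\Gamma_i,\qquad \Gamma_{i+1}\le\frac{\kappa^2\beta_i^2}{1-2\delta}.$$

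**Proof** By (3), $F(r^i+\tau d^i)\le F(r^i)-\tau\Delta_i+\frac12\kappa\tau^2\Delta_i$. Thus (5) holds for $\tau\le1/\kappa$, which gives the first inequality. The second follows from (5) and $\Delta_i\ge2\Gamma_i/\kappa$.

The third is immediate unless $(1-2\delta)\Gamma_i>\kappa^2\beta_i^2$. In that case Proposition 3.1(ii) gives

$$\Gamma_i-\Gamma(p^i)\ge2\delta\Gamma_i+\tfrac12\kappa^2\beta_i^2\ge\delta\Delta_i.$$

Hence $\lambda_i=1$ and $\Gamma_{i+1}\le\kappa^2\beta_i^2/2$. □

**Theorem 4.3 Explicit Finite Termination** *Let $Q$ be symmetric positive definite and $\alpha>\|Q\|$. From every starting point, Algorithm 4.1 stops with $p^N=\bar r$, and*

$$N\le2+\frac{\kappa^2}{\delta}\ln(C_0\kappa^3\chi^2), \tag{6}$$

$$N\le m\Big(2+\frac{\kappa^2}{\delta}\ln(2C_0\kappa^3)\Big). \tag{7}$$

**Proof** Lemma 4.2 and Proposition 3.1(i) give, for $i<k<N$,

$$\beta_k^2\le C_0\kappa^3\exp\big(-\delta(k-i-1)/\kappa^2\big)\,\beta_i^2. \tag{8}$$

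Since $\beta_0\le\|\bar r\|$ and $\beta_k\ge\|\bar r\|/\chi$, this proves (6).

For (7), order the components so that $|\bar r_1|\ge\dots\ge|\bar r_m|$. Let $s_j=\sum_{l\ge j}\bar r_l^2$, with $s_{m+1}=0$. For each $i<N$ there is a unique $j$ with $s_{j+1}<\beta_i^2\le s_j$. The sum defining $\beta_i^2$ must then contain an index at most $j$, so $\beta_i^2\ge\bar r_j^2$. Consequently $s_j=\bar r_j^2+s_{j+1}<2\beta_i^2$.

By (8), two iterations $i<k$ with the same $j$ satisfy $k-i-1\le(\kappa^2/\delta)\ln(2C_0\kappa^3)$. Summing over the $m$ values of $j$ gives (7). □

Section 5 shows that the factor $\kappa^2$ in (6) is necessary when $m$ may grow. For fixed $m$ the behavior is different, because the signs of the iterates cannot oscillate for long while the steps are short.

**Theorem 4.4 Polylogarithmic Termination for Fixed $m$** *In Theorem 4.3, suppose also that the step function takes one fixed value $0$, $\frac12$ or $1$ at zero. Then there is a constant $C$, depending only on $\delta$, such that*

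$$N\le\big(C\ln(2m\kappa)\big)^{3^m+1}.$$

**Proof** *Step 1: the sum of the stepsizes.* Consider the iterations $i<N$ at which $r^i$ has a given sign vector. They share $E$ and $\beta>0$. From the second of them on, Lemma 4.2 and Proposition 3.1(i) give

$$\beta^2/\kappa^2\le\Delta_i\le C_0\kappa^3\beta^2.$$

Since $\Delta_i=2(F(r^i)-\varphi_E)$, condition (5) reduces $\Delta$ by at least the factor $1-2\delta\lambda_i$ from one of these iterations to the next. Their stepsizes therefore sum to $O(\ln 2\kappa)$. Over all sign vectors, $\sum_i\lambda_i=O(3^m\ln2\kappa)$.

Call a set of consecutive iterations a *window* if its stepsizes are at most $\frac12$ and sum to at most 1. The run splits into $O(3^m\ln2\kappa)$ windows and unit steps. It suffices to show that a window containing at most $P$ distinct matrices $E_i$ has length at most $(C\ln(2m\kappa))^P$. We use induction on $P$. Number the iterations of the window from 0, and note that

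$$\pi_i:=\prod_{k<i}(1-\lambda_k)\ge\tfrac14 .$$

*Step 2: one matrix.* If $P=1$, the iterates lie on the segment from $r^0$ to $p^0$. Let $z$ be the last point of this segment in the closed convex set $\{r:Er=r_+\}$. On that set $F=F_E$, so a trial step not passing $z$ satisfies (5).

Since $2\lambda_i$ is rejected, each step covers more than half of the remaining distance to $z$. This distance starts at most at $\|d^0\|$, each step has length at least $\|d^0\|/(8\kappa)$, and only the last step can pass $z$. The window thus has length $O(\ln2\kappa)$.

*Step 3: reduction to the changing components.* Suppose that exactly $P\ge2$ matrices occur, and let $J$ be the set of positions at which they are not all equal. Minimize $F_{E_i}$ over the components outside $J$. From now on, restrict all vectors and diagonal matrices to $J$.

The resulting function is $q(r)+\frac12r'E_ir$, where the quadratic $q$ does not depend on $i$. Its minimizer is $p^i$ and its minimum is $\varphi_{E_i}$. The Hessian $M_J$ of $q$ is a Schur complement, so $M_J\succeq I/\kappa$ by (3).

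Let $\hat p$ minimize $q$, and put $a_i:=((p^i)'E_ip^i)^{1/2}\ge\|E_ip^i\|$. Comparing values at $p^i$ and $\hat p$ gives $a_i\le\|\hat p\|$. Also $\hat p=p^i+M_J^{-1}E_ip^i$, so

$$|\hat p_j|\le3\kappa a_i\quad\text{whenever }(E_i)_{jj}\ge\tfrac12. \tag{9}$$

We have $\hat p\ne0$, since otherwise every $p^i$ would vanish and no sign in $J$ could change.

The vectors $y^i:=r^i/\pi_i$ have the signs of $r^i$ and satisfy

$$y^{i+1}=y^i+\mu_ip^i,\qquad \mu_i:=\lambda_i/\pi_{i+1}\in[\lambda_i,4\lambda_i].$$

Define $W(s,t):=\sum_{s\le i<t}\mu_ia_i$, so that $W(s,t)\le4\|\hat p\|$.

*Step 4: returns to the highest model.* Choose $E$ in the window with the largest $\varphi_E$. Suppose $E_s=E_t=E$ with $s<t$. Let $\tilde p$ and $\tilde a$ be the $\mu$-weighted means of $p^i$ and $a_i$ over $s\le i<t$. Since $q(p^i)=\varphi_{E_i}-\frac12a_i^2$, convexity gives

$$\varphi_E\le q(\tilde p)+\tfrac12\tilde p'E\tilde p\le\varphi_E-\tfrac12\tilde a^2+\tfrac12\tilde p'E\tilde p .$$

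Hence

$$W(s,t)\le\|E^{1/2}(y^t-y^s)\|\le\|y^s_+\|+\|y^t_+\|. \tag{10}$$

Let $t_0$ be the first index with matrix $E$. Let $t_{l+1}$ be the first later index with matrix $E$ such that all $P$ matrices occur in $[t_l,t_{l+1})$. We call these indices marks and put $W_l:=W(t_l,t_{l+1})$.

Within $[t_l,t_{l+1})$, every $j\in J$ has an index with $(E_i)_{jj}\ge\frac12$ and an index with $y^i_j\le0$. The first fact and (9) give

$$W_l\ge\frac{\|\hat p\|}{6\kappa^2\sqrt m}.$$

The second says that each positive component of $y^{t_l}$ falls to zero or below, and its entry of $E_i$ equals 1 until it does. Therefore $\|y^{t_l}_+\|\le W_l$. Now (10) gives $W_0+\dots+W_{l-1}\le W_0+W_l$ whenever $W_l$ is defined. The sums $W_1+\dots+W_l$ thus at least double with each $l$. As they never exceed $4\|\hat p\|$, there are $O(\ln(2m\kappa))$ marks.

The part of the window before $t_0$ misses $E$. Split each remaining stretch, from a mark up to the next mark or the end of the window, at its last occurrence of $E$. The part before that occurrence misses some matrix, by the definition of the marks. The part after it misses $E$. So the window consists of $O(\ln(2m\kappa))$ single iterations and windows with at most $P-1$ matrices. This completes the induction. □

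## 5 Worst-Case Examples

We now show that (6) is optimal. The examples use $\alpha=1.1\|Q\|$, the value chosen in [3, Code 5.1].

**Theorem 5.1 Optimality of the Bound (6)** *For every $\delta\in(0,\frac12)$ there are constants $c_1,C_1>0$ with the following property. For all sufficiently large $\kappa_0$ and all $\chi_0\ge\kappa_0^{C_1}$, there are a linear classification problem (1) and a starting point such that, with $\alpha=1.1\|Q\|$,*

$$\kappa\le\kappa_0,\qquad\chi\le\chi_0,\qquad N\ge c_1\kappa_0^2\ln\chi_0 .$$

Two effects multiply in the example. First, the objective gap is held in *reservoirs*, which are emptied one per stage. Each stage removes a fraction of order $1/\kappa$ of the gap. Second, each stage contains of order $\kappa$ *brakes*, which act one after another and force one short step each. A *clock* row for each stage coordinates the two.

### 5.1 From the normal form to a classification problem

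**Lemma 5.2 Realization** *Let $G\succeq I$ be symmetric of order $m_0$, let $c\ne0$, and define $F$ by (2) with $M=G^{-1}$. Let $r^0=-c-Gv^0$ with $\|v^0\|\le\|c\|$. Let $\sigma$ be the least nonzero $|\bar r_j|$.*

*Then there is a problem (1), with $m=n=2m_0+1$ and $\alpha=1.1\|Q\|$, on which Algorithm 4.1 from a suitable start takes as many iterations as it takes on $F$ from $r^0$. This problem has*

$$\alpha\nu=2\kappa,\qquad\kappa\le16\|G\|,\qquad\chi\le12\sqrt m\,(1+\|G\|)\|c\|/\sigma .$$

**Proof** Scaling $c$ and $r^0$ together scales the whole run, so assume $\|c\|=1/(1+\|G\|)$. At a Newton point, $v=Ep$ satisfies $\|v\|^2\le v'p\le-v'c$. Hence all Newton points, iterates and trial points have the form $-c-Gv$ with $\|v\|\le\|c\|$. In particular $\sigma\le1$.

Put $V=(I+G)^{-1}$ and $Z=I-\operatorname{diag}(Vc)$, so that $\|V\|\le\frac12$ and $\|Z\|\le\frac54$. Define

$$Q=\begin{bmatrix}I/10&Z/10&0\\ Z/10&Z^2/10+V&0\\0&0&10/11\end{bmatrix},\qquad Q^{-1}=\begin{bmatrix}10I+ZV^{-1}Z&-ZV^{-1}&0\\-V^{-1}Z&V^{-1}&0\\0&0&1.1\end{bmatrix}.$$

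Then $Q$ is positive definite and $\|Q\|=10/11$. So $\alpha=1$ and $\kappa=\|Q^{-1}\|\le16\|G\|$.

The normal form of this problem has $\hat G=Q^{-1}-I$ and $\hat c=(10e-Zc,\ c,\ 1.1)$. For $\hat v=(0,v,0)$,

$$-\hat c-\hat G\hat v=\big(-10e+Z(c+V^{-1}v),\ \ -c-Gv,\ \ -1.1\big).$$

If $\|v\|\le\|c\|$, the entries of the first block lie in $[-12,-8]$. The added components are therefore negative, and both objectives equal $\frac12v'Gv+\frac12\|(-c-Gv)_+\|^2$. The Newton points correspond by (4). Thus the two runs correspond step by step, as do the minimizers, and the bound on $\chi$ follows.

Finally, multiplying $Q$ and $\alpha$ by a common factor leaves the normal form unchanged. Choose the factor so that $\lambda_{\min}(Q)=2m$, and let $\nu=1/m$. For any labels $D$, the matrix $Q-I/\nu-Dee'D$ is positive semidefinite. Taking $A$ to be $D$ times its square root gives the form (1). □

### 5.2 Description of the example

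Fix $\varepsilon>0$, sufficiently small in terms of $\delta$. Let $T\ge2$ be an integer and let $\lambda$ be a negative integer power of 2. Define positive numbers by

$$S^2=\frac{3(1-\delta)}{2\varepsilon^2\lambda},\qquad K=\lfloor\varepsilon^4S^2\rfloor,\qquad\rho^2=1-\frac1{\varepsilon^4S^2},\qquad X_k=\rho^k .$$

We take $\lambda$ so small that $\varepsilon^4S^2\ge2$. Then $\rho^2\ge\frac12$ and $(K+1)\lambda=O(\varepsilon^2)$. In this subsection and the next, the constants in $O(\cdot)$ are absolute. For $0\le i<K$, put

$$\theta_i=(1-\lambda)^{1/2-i}-1.$$

Then $|\theta_i|\le1$, $\theta_0<0$, and $\theta_i>0$ for $i\ge1$.

We take $G=I+BB'$. For a 0–1 diagonal matrix $E$, call row $j$ *active* if $E_{jj}=1$. With $v=Ep$, equation (4) becomes

$$x=-B'v,\qquad p_j+v_j=B_jx-c_j\quad\text{for all }j. \tag{11}$$

We specify $B$ and $c$ through the affine functions $B_jx-c_j$. The vector $x$ has a component $x_k$ for each reservoir, a component $z_{ki}$ for each brake, and a component $\xi_j$ for each reservoir or brake row $j$. Each such row also has a size $w_j$.

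- **Reservoir $k$**, for $0\le k\le T$, has two rows, called even and odd, with $w_j=X_k/S$. Each has the function $S(x_k-X_k)+\xi_j$.
- **Brake $(k,i)$**, for $2\le k\le T$ and $0\le i<K$, has three rows with $w_j=\varepsilon X_k/S$. The *catch* has the function $-S(z_{ki}-\varepsilon X_k)+3w_j+\xi_j$. The *primer* and the *latch* each have the function $S(z_{ki}-\varepsilon X_k)-3w_j+\xi_j$.
- **Clock $k$**, for $1\le k\le T$, is one row with the function
$$3\varepsilon(x_k-\rho x_{k-1})+\frac1{\varepsilon X_k}\sum_jo_{kj}\xi_j-\gamma_k .$$

The offsets $o_{lj}$ are given in Table 1, and the constants $\gamma_k$ are fixed below.

**Table 1: Offsets and Newton points at stage $l$, in units of $w_j$. A star marks an active row. Reservoir pairs list first the row with the parity of $l$. Brake triples list catch, primer, latch.**

| Rows | $o_{lj}/w_j$ | $p_j/w_j$ |
|---|---|---|
| Reservoir $k>l+1$ | $-3,\ 1$ | $-1^*,\ 1$ |
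| Reservoir $k=l+1$ | $-3,\ -1$ | $-1^*,\ -1$ |
| Reservoir $k\le l$ | $0,\ 0$ | both $-S^2(1+O(\varepsilon^2))$ |
| Brake $(l+2,i)$ | $0,\ 4,\ 0$ | $1^*,\ 1,\ -3$ |
| Brake $(l+1,i)$ | $-6,\ -3,\ 3+\theta_i$ | $-1^*,\ -2^*,\ \theta_i$ |
| Brake $(l,i)$, *held* | $0,\ 0,\ 0$ | $3,\ -3,\ -1^*$ |
| Brake $(l,i)$, *free* | $0,\ 0,\ 0$ | $3+S^2,\ -3-S^2,\ -3-S^2$ |
| Brake $(l,i)$ *at rest*, and all other brakes | $0,\ 0,\ 0$ | $1^*,\ -3,\ -3$ |

A *stage $l$ matrix* $E$ activates clock $l$ and the starred rows, with each brake $(l,i)$ in any one of its three states.

We verify that Table 1 gives the Newton point of such a matrix. Assign the value $p_j=v_j=-\varepsilon X_l$ to clock $l$, and the listed values to the starred rows. Then $x=-B'v$ has the following components:

- $x_k=X_k$ for $k>l$, $\ x_l=3\varepsilon^2X_l$, $\ x_{l-1}=-3\varepsilon^2\rho X_l$, and $x_k=0$ for $k<l-1$;
- $z_{ki}=0$ for a free brake, and $z_{ki}=\varepsilon X_k$ otherwise;
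- $\xi_j=o_{lj}-v_j$, so that $|\xi_j|\le8w_j$.

Substitution gives (11) for every reservoir and brake row.

For the clocks, let $I_k$ consist of the rows of the reservoirs with index at least $k$ and of the brakes with first index $k$, $k+1$ or $k+2$. Then

$$\sum_{j\in I_k}w_j^2\le\Big(\frac2{S^2(1-\rho^2)}+\frac{9K\varepsilon^2}{S^2}\Big)X_k^2=O(\varepsilon^4X_k^2). \tag{12}$$

The offsets of clock $k$ vanish outside $I_k$. Its linear part at the above $x$ therefore equals $\varepsilon X_k(3+O(\varepsilon^2))$ if $l=k-1$, and $O(\varepsilon^3X_k)$ otherwise. For $l=k$ this value does not depend on the states of the brakes $(k,i)$, because their offsets are zero. Define $\gamma_k$ as this value plus $2\varepsilon X_k$. Then (11) holds for the active clock, and at stage $l$ the component of $p$ for clock $k$ is

$$\varepsilon X_k\cdot\begin{cases}-1,&k=l,\\ 1+O(\varepsilon^2),&k=l+1,\\-2+O(\varepsilon^2),&\text{otherwise.}\end{cases} \tag{13}$$

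The same computation applies when only the catches are active. The reservoir components are then $-SX_k$, all brakes have their rest values, and clock $k$ has the value $\varepsilon X_k(-2+O(\varepsilon^2))$. These signs agree with the active set, so this Newton point is $\bar r$. In particular,

$$\sigma\ge\varepsilon\rho^T/S. \tag{14}$$

By (13), the Newton point of a stage matrix is never $\bar r$.

It remains to bound $\|G\|$. In clock row $l$, the coefficients of the $\xi_j$ of reservoir $k>l$ are at most $3\rho^{k-l}/(\varepsilon S)$ in modulus, and $1/(1-\rho)\le2\varepsilon^4S^2$. The coefficients of the $\xi_j$ of brakes are at most $6/S$ in modulus. At most $6K$ of the latter are nonzero per clock row, and at most two per column. Thus all absolute row and column sums of $B$ are $O(S)$, and

$$\|G\|=O(S^2)\quad\text{uniformly in }T. \tag{15}$$

### 5.3 The run of the algorithm

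Let $r^{[l]}$ be the stage $l$ Newton point with all brakes $(l,i)$ at rest.

**Lemma 5.3 One Stage** *For $2\le l\le T$, Algorithm 4.1 started at $r^{[l-1]}$ takes $K$ steps of size $\lambda$ and then a unit step to $r^{[l]}$.*

**Proof** We prove the following by induction on $s\le K$. The first $s$ steps have size $\lambda$, and after them $E$ is the stage $l$ matrix in which brake $(l,i)$ is at rest for $i<s$, free for $i=s$, and held for $i>s$. For $s=0$ this follows from the signs in Table 1 and (13) at stage $l-1$.

*The value of $\Delta$.* Assume the claim up to $s$. The iterate is a convex combination of $r^{[l-1]}$, with weight $(1-\lambda)^s=1-O(\varepsilon^2)$, and $s$ stage $l$ Newton points, each with weight at most $\lambda$. Let $\tilde v$ and $\tilde x$ be the corresponding combinations of the vectors in (11). Then $d=-G(v-\tilde v)$, so

$$\Delta=\|v-\tilde v\|^2+\|x-\tilde x\|^2+\|Ed\|^2 .$$

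The component $x_l$ contributes $(1+O(\varepsilon^2))X_l^2$. The other nonzero contributions are as follows.

- The clocks $l-1$ and $l$, the components $x_{l-1}$ and $x_{l-2}$, and the $z$-component of the free brake contribute $O(\varepsilon^2X_l^2)$.
- Each brake $(l,i)$ with $i<s$ contributes at most $(\lambda\varepsilon X_l)^2$ through $z_{li}$. It contributes $O((\lambda S\varepsilon X_l)^2)=O(\lambda X_l^2)$ through the catch component of $Ed$. These terms total $O(\varepsilon^2X_l^2)$.
- Every remaining term belongs to a row $j\in I_l$ and is $O(w_j^2)$. By (12), these terms total $O(\varepsilon^4X_l^2)$.

Consequently,

$$\Delta=(1+O(\varepsilon^2))X_l^2. \tag{16}$$

For any trial step $\tau$, (2) gives the identity

$$F(r)-F(r+\tau d)=\Big(\tau-\frac{\tau^2}2\Big)\Delta-\frac12\sum_{E_{jj}=0}(r_j+\tau d_j)_+^2+\frac12\sum_{E_{jj}=1}(-r_j-\tau d_j)_+^2 . \tag{17}$$

The last sum lies between 0 and $\tau^2\Delta$.

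*The short steps.* Let $s<K$ and $\tau\in\{\lambda,2\lambda\}$. Consider a row outside the brakes $(l,i)$, or the catch of a held brake. By Table 1 and (13), if its Newton value has the opposite sign to its value in $r^{[l-1]}$, the modulus of the former is at most three times that of the latter. The weight of $r^{[l-1]}$ in the trial point exceeds $\frac34$, so the row keeps its sign.

In the brakes $(l,i)$, the primers and the inactive latches stay negative, and the catches at rest stay positive. Thus the only inactive row that can become positive is the catch of the free brake. Its current value lies in $[-w_j,0)$ and its Newton value is $(3+S^2)w_j$. Since $\lambda S^2\ge3/(4\varepsilon^2)$, its trial value is

$$\tau S\varepsilon X_l\,(1+O(\varepsilon^2))>0 .$$

By (16), (17) and the definition of $S$,

$$F(r)-F(r+\tau d)-\delta\tau\Delta=\tau(1-\delta)X_l^2\Big(1-\frac{3\tau}{4\lambda}+O(\varepsilon^2)\Big).$$

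This is positive for $\tau=\lambda$ and negative for $\tau=2\lambda$. By convexity of $F$, all larger steps are rejected too. The stepsize is therefore $\lambda$, and after this step brake $(l,s)$ is at rest.

For $i>s$, the latch of brake $(l,i)$ has moved from $\theta_iw_j$ toward $-w_j$ for $s+1$ steps. Its value is

$$\big((1-\lambda)^{s+3/2-i}-1\big)w_j,$$

which is negative for $i=s+1$ and positive for $i>s+1$. This proves the claim for $s+1$.

*The unit step.* For $s=K$, no brake is free or held, and $p=r^{[l]}$. By Table 1, (12) and (13), the first sum in (17) at $\tau=1$ is $O(\varepsilon^2X_l^2)$. For small $\varepsilon$ this is less than $(1-2\delta)\Delta$, so the unit step is accepted. □

No iterate has a zero component, so the value of the step function at zero plays no role here.

### 5.4 The iteration count

**Proof of Theorem 5.1** Start at the Newton point $r^{[1]}$, which has the form required in Lemma 5.2. By Lemma 5.3,

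$$N=(T-1)(K+1)\ge(T-1)\varepsilon^4S^2.$$

The example has $O(TS^2)$ rows, and each $|c_j|$ is $O(S)$. Also $\ln(1/\rho)\le1/(\varepsilon^4S^2)$ and $\ln T\le T/S^2+2\ln S$. Lemma 5.2, (14) and (15) therefore give a classification problem with

$$\kappa\le C_1S^2,\qquad\ln\chi\le C_1\big(T/S^2+\ln S\big),$$

where $C_1\ge1$ depends only on $\delta$.

Choose $\lambda$ so that $\kappa_0/2<C_1S^2\le\kappa_0$, and let $T=\lfloor S^2\ln\chi_0/(2C_1)\rfloor$. Since $\chi_0\ge\kappa_0^{C_1}\ge S^{2C_1}$, we obtain $\chi\le\chi_0$. For large $\kappa_0$ we also obtain $N\ge c_1\kappa_0^2\ln\chi_0$. □

**Remark 5.4** With its parameter set to $1/\nu$, the LSVM iteration [9] reduces $\|Q(u-\bar u)\|$ at each step by at least the factor $\|I-Q^{-1}/\nu\|=1-1/(\nu\|Q\|)$. In our examples $\nu\|Q\|\le2\kappa$ and $\|Q(u^0-\bar u)\|=O(\|\bar r\|)$, while always $\|r-\bar r\|\le\kappa\|Q(u-\bar u)\|$. Hence $O(\kappa_0\ln\chi_0)$ LSVM iterations reach $\beta=0$, after which one Newton step is exact. On these problems Algorithm 4.1 needs more iterations than LSVM by a factor of order at least $\kappa_0$.

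**Remark 5.5** The dependence on $\kappa$ in Theorem 4.4 cannot be removed. Take $m_0=1$, $c=-1$ and a large scalar $G$, so that $F(r)=(r-1)^2/(2G)+r_+^2/2$. For $i\ge1$ let $t_i=\prod_{k\ge i}(1-4^{-k})^{-1}$, and start at $1-t_1$.

At $r=1-t_i$, the step $\tau=4^{-i}$ leads to $1-t_{i+1}<0$ and is acceptable. Since $t_i\le(1-4\tau/3)^{-1}\le\frac32$, the step $2\tau$ leads to a point at least $2\tau/3$. It changes $F$ by at least $2\tau^2/9-9\tau/(2G)$, so it is rejected while $\tau\ge21/G$. Lemma 5.2 then gives problems with $m=3$ and $N=\Omega(\ln\kappa)$.

## 6 Conclusion

The finite Newton method of [3] stops within $O(\kappa^2\ln(2\kappa\chi))$ iterations from any starting point. This is its exact worst-case order when $\kappa$ is large and $\chi$ exceeds a fixed power of $\kappa$. It also stops within $O(m\kappa^2\ln2\kappa)$ iterations however nearly degenerate the solution is, and within polylogarithmically many in $\kappa$ for fixed $m$ under the convention of Theorem 4.4.

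We do not claim that the last two bounds are optimal. The best degree in Theorem 4.4 remains open, as does the worst case from the particular starting point $u^0=0$.
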